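# Estimating a Causal Effect with Too Few Proxies: Sharp Limits under Spatial and Non-spatial Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Yang and Reich (2025) estimate the effect of redlining on air pollution in a model with a binary treatment, a spatial confounder, $q$ non-spatial latent confounders and $p$ proxies. Their identification theorem requires $p\ge 2q+1$. We determine the minimax rate in this model for every $p$ and $q$. We treat the spatial confounder as a fixed, moderately smooth surface that changes the variance of the treatment. The proxy parameters range over a small ball around a generic point, and we impose moment and overlap bounds. The characteristic function of the outcome noise is bounded below in modulus by that of $\mathcal N(0,\sigma^2)$.

There are three regimes. For $p<q$, the minimax absolute error from $n$ regions is $(1+o(1))\pi\sigma/\sqrt{\log n}$. From $p=q$ until an explicit threshold $p^*(q)=q+\sqrt{2q}+O(1)$ is reached, it has order $n^{-1/4}$. From the threshold on, it has order $n^{-1/2}$. The logarithmic rate is caused by one unknown sign: if two estimates may be reported, the better one attains $n^{-1/4}$ without any proxy.

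## 1 Introduction

### 1.1 Proxies in the redlining study

Socio-economic status in the 1930s plausibly influenced both the redlining grade of a neighborhood and its air quality today. It was never measured. Zhou, Yang and Reich (2025) represent it by $q$ latent factors, observe it through $p$ census variables, and add a latent spatial surface. Their identification theorem uses the row-deletion condition of Anderson and Rubin (1956), which forces $p\ge2q+1$. Their three proxies therefore allow one factor.

Historical proxies are scarce, and socio-economic status need not be one-dimensional. We ask how far the requirement can be lowered and how much accuracy is lost.

### 1.2 Proxies, spatial structure and unmeasured confounding

Two reductions of $2q+1$ are known. Two separate sets of $q$ proxies suffice (Kuroki and Pearl, 2014; Miao et al., 2018). Also, a generic factor model is locally identified under the Ledermann (1937) inequality $(p-q)^2\ge p+q$ (Shapiro, 1985), and globally identified when the inequality is strict (Bekker and ten Berge, 1997). Vollmer et al. (2026) reach $p=q$, but require the law of the proxies given the confounder to be known.

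Work on spatial confounding mostly concerns confounders that are themselves spatial. In the autoregressive models of Schnell and Papadogeorgou (2020) and Tang et al. (2026), identification fails when the confounder has no spatial dependence. Huang (2026) derives minimax rates when confounding decays at fine spatial scales.

A third line of work uses changes in the treatment mechanism. Rigobon (2003) and Lewbel (2012) obtain identification from heteroskedasticity, and Gao and Wang (2023) from a nonlinear first stage. For a linear treatment equation observed in two environments, Kivva et al. (2025) obtain two candidate effects from a quadratic equation and choose between them with higher moments. Our second-moment estimating equations come from this line of work. To our knowledge, the minimax error below the two proxy thresholds above has not been determined.

### 1.3 Contributions and structure of the paper

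Define
$$p^*(q)=\min\Big\{2q,\ q+\Big\lceil \tfrac{1+\sqrt{8q+1}}2\Big\rceil\Big\}.$$
Under Assumptions 1–5 below, and locally around generic loadings, we prove the following.

| Number of proxies | Minimax absolute error |
|---|---|
| $0\le p<q$ | $(1+o(1))\,\pi\sigma/\sqrt{\log n}$ |
| $q\le p<p^*(q)$ | order $n^{-1/4}$ |
| $p\ge p^*(q)$ | order $n^{-1/2}$ |

The last row combines the two known reductions with spatial differencing. The first two rows are the contribution. They show that not one further proxy can be removed without losing the root-$n$ rate, and they give the exact loss. The lower bounds hold with Gaussian confounders and Gaussian outcome and proxy errors. The main construction uses a rotation of the circle to make a harmful effect indistinguishable from a protective one.

Section 2 gives the model. Section 3 states the theorems and proves the lower bounds. Section 4 constructs estimators that attain them, and Section 5 discusses limitations. Two lemmas are proved in the appendices.

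## 2 Statistical methods

List the regions of all cities as $j=1,\dots,n$. We observe an outcome $Y_j$, a binary treatment $A_j$ and proxies $W_j\in\mathbb R^p$, generated as in Zhou et al. (2025):
$$
\begin{aligned}
Y_j&=\alpha_y+\theta A_j+\beta^\top U_j+\alpha_{yz}Z_j+\epsilon_{y,j},\\
A_j&=I(\alpha_a+\alpha^\top U_j+\alpha_{az}Z_j+\epsilon_{a,j}>0),\\
W_j&=\alpha_w+\Lambda U_j+\epsilon_{w,j}.
\end{aligned}\tag{1}
$$
The confounder $U_j\in\mathbb R^q$ and the three errors are mutually independent and i.i.d. over $j$. Their laws are unknown, with mean zero and finite variance. We normalize $\operatorname{Cov}(U_j)=I_q$, and $\Psi=\operatorname{Cov}(\epsilon_{w,j})$ is diagonal. We condition on the spatial process, so the $Z_j$ are unknown constants. The causal effect is $\theta$.

Write
$$g_j=\alpha_y+\alpha_{yz}Z_j,\quad e_j=\beta^\top U_j+\epsilon_{y,j},\quad \mu_j=P(A_j=1),\quad v_j=\mu_j(1-\mu_j).$$
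Then $Y_j=\theta A_j+g_j+e_j$. The noise $e_j$ has the same law in every region, but may depend on $A_j$.

## 3 Theoretical properties

Fix constants $\sigma>0$, $0<\kappa\le1/100$ and $K<\infty$.

**Assumption 1 (Moments).** The quantities $|\theta|$, $|\beta|$, $Ee_j^4$ and $E|W_j-\alpha_w|^4$ are at most $K$.

**Assumption 2 (Spatial Regularity).** $\sum_{j<n}\{(g_{j+1}-g_j)^2+(\mu_{j+1}-\mu_j)^2\}\le K\sqrt n$.

**Assumption 3 (Active Spatial Confounder).** $n^{-1}\sum_j(v_j-\bar v)^2\ge\kappa$, where $\bar v$ is the average of the $v_j$.

**Assumption 4 (Latent Positivity).** $0<P(A_j=1\mid U_j)<1$, and $n^{-1}\sum_jE\operatorname{Var}(A_j\mid U_j)\ge\kappa$.

**Assumption 5 (Noise Level).** The function $\chi(t)=E\exp(ite_j)$ satisfies $|\chi(t)|\ge\exp(-\sigma^2t^2/2)$ for all $t$.

Assumption 2 covers Hölder-$\frac12$ surfaces $g$ and $\mu$ on a fixed number of square-grid cities, with regions listed along a path of neighbors. Assumption 5 holds for every infinitely divisible law and every normal scale mixture with variance at most $\sigma^2$.

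Let $\mathcal B$ be a closed ball of fixed positive radius around $(\Lambda_0,\Psi_0)$, where $\Psi_0$ is diagonal and positive definite. Let $\mathcal P_n$ consist of the models (1) that satisfy Assumptions 1–5 and have $(\Lambda,\Psi)\in\mathcal B$. The minimax error of a list of $L$ estimates is
$$\mathcal R_{n,L}=\inf_{\hat\theta_1,\dots,\hat\theta_L}\ \sup_{\mathcal P_n}\ E\min_{l\le L}|\hat\theta_l-\theta|.$$
The ordinary minimax error is $\mathcal R_n=\mathcal R_{n,1}$. Estimators may use $\sigma$, $K$ and $\mathcal B$.

**Theorem 1.** *Fix $q\ge1$ and $p\ge0$. For Lebesgue-almost every $\Lambda_0$, every $\Psi_0$, every sufficiently small $\mathcal B$ and every sufficiently large $K$, the following hold as $n\to\infty$.*

*(a) If $p<q$, then $\sqrt{\log n}\;\mathcal R_n\to\pi\sigma$.*

*(b) If $q\le p<p^*(q)$, then $\mathcal R_n\asymp n^{-1/4}$.*

*(c) If $p\ge p^*(q)$, then $\mathcal R_n\asymp n^{-1/2}$.*

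**Theorem 2.** *In the setting of Theorem 1(a), $\mathcal R_{n,L}\asymp n^{-1/4}$ for every fixed $L\ge2$.*

Thus a second guess improves the worst-case rate exactly as much as $q$ proxies do.

We prove the lower bounds in three scenarios. Each uses two cities, with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ regions, and a surface $Z$ that is constant in each city. Every function of the city is then affine in $Z$, so it is an admissible $g$.

Throughout, $n$ is large, and $C$ is a constant that does not depend on $n$ or on the model in $\mathcal P_n$. We use the standard inequality (Tsybakov, 2009, Section 2.4)
$$\operatorname{TV}\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)^2\le\tfrac12\sum_j\chi^2(P_j,Q_j).\tag{2}$$

### 3.1 The logarithmic lower bound

Let $\phi$ be the standard normal density. A normal variable is almost uniform modulo a small $\delta$, which is the classical fact behind Sheppard's corrections. We need the following refinement, proved in Appendix A.

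**Lemma 1.** *For all sufficiently small $\delta>0$ there is a positive, even, log-concave density $r$ with $|(\log r)'(x)|\le|x|+\frac12$ for $x\neq0$, such that $f(x)=\delta^{-1}\int_{x-\delta/2}^{x+\delta/2}r$ satisfies*
$$\sup_x|f(x)/\phi(x)-1|\le C\delta^{-1}\exp(-2\pi^2/\delta^2).$$

**An exactly symmetric law.** Let $\zeta$ have density $r$, and let $V$ be independent of $\zeta$ and uniform on $[0,1)$. For $\nu\in(0,1)$ put
$$X=\zeta+\delta(V-\tfrac12),\qquad A=I(V\ge1-\nu).$$
The density of $X$ is $f$, whatever the value of $\nu$.

The variable $V'=V+\nu-A$ is the rotation of $V$ by $\nu$ modulo one. It is therefore uniform and independent of $\zeta$, and $A=I(V'<\nu)$. Set
$$X'=\zeta+\delta(V'-\tfrac12)=X-\delta(A-\nu).$$
Since $(-\zeta,1-V')$ has the law of $(\zeta,V)$, the pair $(A,-X')$ has the law of $(A,X)$. Subtracting $\frac\delta2(A-\nu)$ from the second coordinate of both pairs gives
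$$(A,-Y^\circ)\overset d=(A,Y^\circ),\qquad Y^\circ=X-\tfrac\delta2(A-\nu).\tag{3}$$
So the outcome $Y^\circ$ has treatment effect $-\delta/2$, yet for every $\nu$ its sign can be reversed without changing the law of the data.

**The treatment probabilities.** Let $H_\nu(x)=P(A=1\mid X=x)$. It is continuous and lies in $(0,1)$. Given $X=x$, the density of $V$ is proportional to $r(x-\delta(v-\frac12))$. Because $r$ is log-concave, this family has a monotone likelihood ratio in $x$, so $H_\nu$ is nondecreasing. The logarithm of this conditional density varies by at most $\delta(|x|+1)$ on $[0,1]$. Hence
$$e^{-\delta(|x|+1)}\le H_\nu(x)/\nu\le e^{\delta(|x|+1)}.\tag{4}$$

**A Gaussian model of the form (1).** Fix $0<c<2\pi$ and $0<\tau<\sigma$. Let
$$\delta=c/\sqrt{\log n},\qquad T=2\sqrt{\log n},\qquad \nu_1=\tfrac12e^{-8\pi},\qquad \nu_2=\tfrac12.$$
We have $\delta(T+1)\to2c$ and $\nu_2/\nu_1>e^{4c}$. By (4), $H_{\nu_1}(T)<H_{\nu_2}(-T)$. There is therefore a continuous distribution function $F$, with values in $(0,1)$, such that
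$$F(x/T)=H_{\nu_1}(x),\qquad F(3+x/T)=H_{\nu_2}(x)\qquad(|x|\le T).$$
To construct it, interpolate linearly on $[1,2]$ and attach exponential tails.

Take $(\Lambda,\Psi)=(\Lambda_0,\Psi_0)$, with $U$ and $\epsilon_w$ Gaussian. Since $p<q$, there is a unit vector $u$ with $\Lambda_0u=0$. Now let $X=u^\top U$, which is standard normal and independent of $W$.

Set $(Z,\nu)=(0,\nu_1)$ in the first city and $(3,\nu_2)$ in the second. Choose $\alpha_a$ and a centered $\epsilon_a$ so that $-(\alpha_a+\epsilon_a)$ has distribution function $F$. Define
$$A=I(\alpha_a+X/T+Z+\epsilon_a>0),\qquad Y=\tau\{X-\tfrac\delta2(A-\nu)\}+\epsilon_y,$$
with $\epsilon_y\sim\mathcal N(0,\sigma^2-\tau^2)$. Call this model $P^-$. It has $\theta=-\tau\delta/2$ and $e\sim\mathcal N(0,\sigma^2)$.

Assumptions 1, 2 and 5 hold for large $K$. By (4), $P(A=1\mid X=x)\to\nu$ for each fixed $x$. The averages in Assumptions 3 and 4 thus converge to limits close to $1/64$ and $1/8$, which exceed $\kappa$. So $P^-\in\mathcal P_n$. Replacing $Y$ by $-Y$ gives a model $P^+\in\mathcal P_n$ with $\theta=\tau\delta/2$.

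**The two models cannot be distinguished.** We change $P^-$ in two steps.

1. Replace $F(Z+X/T)$ by $H_\nu(X)$. This moves the law of the sample by at most $nP(|X|>T)\le2/n$ in total variation.
2. Replace the density $\phi$ of $X$ by $f$, keeping $W$ independent of $X$. By (2) and Lemma 1, the squared total variation distance is at most $Cn\delta^{-2}e^{-4\pi^2/\delta^2}=O(n^{1-4\pi^2/c^2}\log n)$, which tends to zero.

By (3), the resulting law is invariant under $Y\mapsto-Y$. Hence $\operatorname{TV}(P^-,P^+)\to0$. For any estimator,
$$E^-|\hat\theta+\tau\delta/2|+E^+|\hat\theta-\tau\delta/2|\ge\tau\delta\{1-\operatorname{TV}(P^-,P^+)\}.$$
Thus $\liminf\sqrt{\log n}\,\mathcal R_n\ge\tau c/2$. Letting $c\uparrow2\pi$ and $\tau\uparrow\sigma$ proves the lower bound in Theorem 1(a). ∎

*Remark.* The tiny value of $\nu_1$ serves only to obtain the sharp constant. For any $0<\nu_1<\nu_2<1$, the two models are indistinguishable when $c<\min\{2\pi,\frac14\log(\nu_2/\nu_1)\}$. The two-level surface serves only to obtain the threshold form in (1). If any treatment probability monotone in $X$ and $Z$ is allowed, we may take $\nu=Z_j$ and $P(A_j=1\mid X_j)=H_{Z_j}(X_j)$. The two models are then indistinguishable for every surface with values in $(0,1)$ and every $c<2\pi$.

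### 3.2 The $n^{-1/4}$ lower bounds

The threshold $p^*(q)$ enters through the following dichotomy, proved in Appendix B.

**Lemma 2.** *For almost every $\Lambda_0$ and every sufficiently small $\mathcal B$, the following hold.*

*(i) If $q\le p<p^*(q)$, there are $(\Lambda_1,\Psi_1)\in\mathcal B$ and $a_0,a_1\in\mathbb R^q$ with*
$$\Lambda_1\Lambda_1^\top+\Psi_1=\Lambda_0\Lambda_0^\top+\Psi_0,\qquad\Lambda_1a_1=\Lambda_0a_0,\qquad|a_1|\ne|a_0|.$$

*(ii) If $p\ge p^*(q)$, there is a bounded Lipschitz matrix function $\Omega$ on $\{\Lambda\Lambda^\top+\Psi:(\Lambda,\Psi)\in\mathcal B\}$ such that $\Lambda^\top\Omega(\Lambda\Lambda^\top+\Psi)\Lambda=I_q$ throughout $\mathcal B$.*

We use triples $(\Lambda_l,\Psi_l,a_l)$, $l=0,\dots,L$, with distinct lengths $|a_l|$ and common values of $\Sigma=\Lambda_l\Lambda_l^\top+\Psi_l$ and $\omega=\Lambda_la_l$. For Theorem 1(b), Lemma 2(i) supplies them with $L=1$. For Theorem 2, keep $(\Lambda_0,\Psi_0)$ and let the $a_l$ be distinct positive multiples of a nonzero null vector of $\Lambda_0$. After a common rescaling, $|a_l|<\min(\sigma,1)$.

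Let $B(z)=\log(1+e^z)$ and $\nu=B'(Z)$. Choose $Z$ so that $\nu=1/20$ in one city and $\nu=1/2$ in the other. For small $\rho>0$, model $P_l$ is
$$
\begin{aligned}
A&=I(Z+\rho a_l^\top U+\epsilon_a>0),\\
Y&=\theta_l(A-\nu)+a_l^\top U+\epsilon_y,\qquad\theta_l=-\rho|a_l|^2,\\
W&=\Lambda_lU+\epsilon_w.
\end{aligned}
$$
Here $\epsilon_a$ is standard logistic, $U\sim\mathcal N(0,I_q)$, $\epsilon_w\sim\mathcal N(0,\Psi_l)$ and $\epsilon_y\sim\mathcal N(0,\sigma^2-|a_l|^2)$. As $\rho\to0$ and $n\to\infty$, the averages in Assumptions 3 and 4 tend to $0.10125^2$ and $0.14875$. So $P_l\in\mathcal P_n$.

Compare $P_l$ with the law $Q_l$ under which
$$A\sim\text{Bernoulli}(\nu),\qquad U\mid A\sim\mathcal N(\rho(A-\nu)a_l,\ I_q),$$
and $(W,Y)$ follow the same equations. Under $Q_l$,
$$\begin{pmatrix}W\\Y\end{pmatrix}\Big|\,A\sim\mathcal N\left(\begin{pmatrix}\rho(A-\nu)\omega\\0\end{pmatrix},\begin{pmatrix}\Sigma&\omega\\ \omega^\top&\sigma^2\end{pmatrix}\right).$$
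The observed data therefore have a law $Q$ that does not depend on $l$.

With $x=\rho a_l^\top U$, the log-likelihood ratio for one region, including its latent variables, is
$$\lambda=\log\frac{dP_l}{dQ_l}=\tfrac12\rho^2|a_l|^2(A-\nu)^2-\{B(Z+x)-B(Z)-\nu x\}.$$
The term in braces lies in $[0,x^2/8]$. Hence $\lambda\le\rho^2/2$, and
$$\chi^2(P_l,Q_l)=E_{Q_l}(e^\lambda-1)^2\le e^{\rho^2}E_{Q_l}\lambda^2\le C\rho^4.$$
Take $\rho=cn^{-1/4}$ with $c$ small. By (2), the law of the observed sample under each $P_l$ is within $1/(2L+2)$ of its law under $Q$ in total variation.

The $L+1$ effects $\theta_l$ are at least $2c'\rho$ apart, for a constant $c'>0$. A list of $L$ numbers must miss one of them by at least $c'\rho$. So some $\theta_l$ is missed with $Q$-probability at least $1/(L+1)$, and hence with $P_l$-probability at least $1/(2L+2)$. This proves the lower bounds in Theorem 1(b) and Theorem 2. ∎

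### 3.3 The parametric lower bound

Use the model of Section 3.2 with $(\Lambda_0,\Psi_0)$ and $a_l=0$, and compare the effects $\theta=0$ and $\theta=\sigma/\sqrt n$. The Kullback–Leibler divergence between the samples is at most $1/2$, so their total variation distance is at most $1/2$. This gives the lower bound in Theorem 1(c). ∎

## 4 Computational details

We now construct estimators that attain these bounds. All estimates are truncated to $[-K,K]$, and are set to zero when undefined.

### 4.1 Approximation of the spatial confounder

Form the cells $\{3k-2,3k-1,3k\}$ for $k\le n/3$, and write $\langle\cdot\rangle$ for the average over $k$. The regions $3k-2$ form a pilot sample, which is independent of the other regions.

Group the cells into consecutive blocks of between $\ell$ and $2\ell$ cells, where $\ell=\lceil n^{1/6}\rceil$. Let $\bar A_k$ and $\bar Y_k$ be the pilot averages in the block containing cell $k$. Define
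$$w_k=\exp(2\pi i\bar A_k),\qquad h_k=\bar A_k(1-\bar A_k)-\langle\bar A(1-\bar A)\rangle,\qquad d_k=g_{3k}-\bar Y_k+\theta\bar A_k.$$
For any variable $x$, write $\tilde x_k=(x_{3k}-x_{3k-1})/\sqrt2$, as in the differencing method of Yatchew (1997). Assumption 2 gives $\langle\tilde g^2+\tilde\mu^2\rangle\le Cn^{-1/2}$.

Both $d_k$ and $\bar A_k-\mu_{3k}$ have variance at most $C/\ell$. By Cauchy–Schwarz, their squared means are at most $6\ell$ times the part of the sum in Assumption 2 that lies in their block. The squared means thus average to at most $C\ell^2n^{-1/2}$. In particular,
$$E\langle d^2\rangle\le Cn^{-1/6}.\tag{5}$$

By Hoeffding's inequality, the pilot event $\mathcal E=\{\max_k|\bar A_k-E\bar A_k|\le n^{-1/24}\}$ has probability $1-O(1/n)$. On $\mathcal E$ we have $\langle(\bar A_k-\mu_{3k})^2\rangle=o(1)$, uniformly over $\mathcal P_n$. Also, $E\tilde A_k^2=(v_{3k}+v_{3k-1})/2+\tilde\mu_k^2$. By Assumption 2, both $\langle h^2\rangle$ and $\langle h\,E\tilde A^2\rangle$ are then within $o(1)$ of the average in Assumption 3.

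For $x,y\in[0,1]$, we have $|e^{2\pi ix}-e^{2\pi iy}|\ge4|x(1-x)-y(1-y)|$. Squaring and averaging over pairs of cells gives $1-|\langle w\rangle|^2\ge16\langle h^2\rangle$. Consequently,
$$|\langle w\rangle|\le1-\kappa\quad\text{and}\quad\langle h\,E\tilde A^2\rangle\ge\kappa/2\qquad\text{on }\mathcal E.\tag{6}$$
By Chebyshev's inequality given the pilot sample, $\hat D=\langle h\tilde A^2\rangle$ satisfies
$$P(\hat D<\kappa/4)\le C/n.\tag{7}$$

### 4.2 One estimate without proxies

For a candidate effect $b$, define the residual
$$R_k(b)=Y_{3k}-\bar Y_k-b(A_{3k}-\bar A_k).$$
Let $t_n=\sigma^{-1}(\log n-4\log\log n)^{1/2}$ and
$$\hat S=\Big\{b\in[-K,K]:\ |\langle we^{itR(b)}\rangle|<|\langle e^{itR(b)}\rangle|\ \text{ for all }|t|\le t_n\Big\}.$$
The estimator is $\hat\theta=(\inf\hat S+\sup\hat S)/2$.

At the true value, $R_k(\theta)=e_{3k}+d_k$. Let $c_k$ be complex weights of modulus one that depend only on the pilot sample. Then
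$$\langle ce^{itR(\theta)}\rangle=\chi(t)\langle ce^{itd}\rangle+M(t),$$
where $M(0)=0$. Given the pilot sample, $M'(t)$ is an average of independent centered terms, whose second moments are at most $Ee_1^2+d_k^2$. So $E|M'(t)|\le Cn^{-1/2}$, and integration gives $E\sup_{|t|\le t_n}|M(t)|\le Ct_nn^{-1/2}$.

Assumption 5 gives $|\chi(t)|\ge n^{-1/2}(\log n)^2$ for $|t|\le t_n$. Together with (5), this yields
$$E\sup_{|t|\le t_n}\left|\frac{\langle ce^{itR(\theta)}\rangle}{\chi(t)}-\langle c\rangle\right|\le Ct_n\{n^{-1/12}+(\log n)^{-2}\}\le C(\log n)^{-3/2}.$$
Apply this with $c_k=1$, $c_k=w_k$ and $c_k=w_k^{-1}$, and use (6) and Markov's inequality. With probability $1-O((\log n)^{-3/2})$, for all $|t|\le t_n$ and both signs,
$$|\langle w^{\pm1}e^{itR(\theta)}\rangle|<(1-\kappa/2)|\chi(t)|<|\langle e^{itR(\theta)}\rangle|.\tag{8}$$

Suppose that (8) holds. The plus sign shows that $\theta\in\hat S$. If $|b-\theta|\ge2\pi/t_n$, take $t=2\pi/(\theta-b)$. Since $A_{3k}$ is an integer,
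$$e^{itR_k(b)}=e^{itR_k(\theta)}e^{2\pi i(A_{3k}-\bar A_k)}=w_k^{-1}e^{itR_k(\theta)}.$$
The minus sign in (8) now shows that $b\notin\hat S$.

Thus $\inf\hat S\in[\theta-2\pi/t_n,\theta]$ and $\sup\hat S\in[\theta,\theta+2\pi/t_n]$, so $|\hat\theta-\theta|\le\pi/t_n$. We conclude that
$$E|\hat\theta-\theta|\le\pi/t_n+C(\log n)^{-3/2}=(1+o(1))\frac{\pi\sigma}{\sqrt{\log n}}.$$
This completes Theorem 1(a). ∎

### 4.3 Two estimates without proxies

Factor the quadratic
$$\Gamma(b)=\langle h(\tilde Y-b\tilde A)^2\rangle=\hat D(b-b_1)(b-b_2)$$
over $\mathbb C$, and report $\operatorname{Re}b_1$ and $\operatorname{Re}b_2$.

We have $\Gamma(\theta)=\langle h(\tilde g+\tilde e)^2\rangle$. Since $\langle h\rangle=0$ and $E\tilde e_k^2$ does not depend on $k$, its mean given the pilot sample is $\langle h\tilde g^2\rangle=O(n^{-1/2})$. Its conditional variance is at most $C\langle1+\tilde g^2\rangle/n$. Hence $E|\Gamma(\theta)|\le Cn^{-1/2}$. When $\hat D>0$,
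$$\min_l|\theta-\operatorname{Re}b_l|\le\{|\Gamma(\theta)|/\hat D\}^{1/2}.$$
By (7), the expected error is $O(n^{-1/4})$. This completes Theorem 2. ∎

The two estimates are symmetric about the weighted regression coefficient $\langle h\tilde A\tilde Y\rangle/\hat D$. The data therefore reveal the size of that coefficient's error at a polynomial rate. Only its sign is hard to learn.

### 4.4 At least as many proxies as confounders

Let $p\ge q$. For $\Lambda_0$ of full rank and $\mathcal B$ small, the vector $\gamma=\Lambda(\Lambda^\top\Lambda)^{-1}\beta$ is uniformly bounded, and $\Lambda^\top\gamma=\beta$. Consider
$$\xi_1=\langle h\tilde W(\tilde Y-\theta\tilde A)\rangle,\qquad \xi_2=\langle h\tilde A(\tilde Y-\theta\tilde A-\gamma^\top\tilde W)\rangle.$$
Given the pilot sample, $\xi_1$ has mean $\langle h\rangle\Lambda\beta=0$. The last factor in $\xi_2$ equals $\tilde g+\tilde\epsilon_y-\gamma^\top\tilde\epsilon_w$, so $\xi_2$ has conditional mean $\langle h\tilde\mu\tilde g\rangle=O(n^{-1/2})$. Both have conditional variance $O(1/n)$. Hence $E|\xi_1|+E|\xi_2|\le Cn^{-1/2}$.

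Let $\hat c=\langle h\tilde W\tilde A\rangle$ and
$$\hat\theta=\begin{cases}\hat c^\top\langle h\tilde W\tilde Y\rangle/|\hat c|^2,&|\hat c|\ge n^{-1/4},\\[2pt] \langle h\tilde A\tilde Y\rangle/\hat D,&|\hat c|<n^{-1/4}.\end{cases}$$
The first case uses an instrument of the type introduced by Lewbel (2012), and its error is at most $n^{1/4}|\xi_1|$. In the second case, the error is at most $(|\xi_2|+|\gamma|n^{-1/4})/|\hat D|$. So whenever the instrument is weak, the weighted regression has little bias. By (7), $E|\hat\theta-\theta|\le Cn^{-1/4}$. This completes Theorem 1(b). ∎

### 4.5 At least $p^*(q)$ proxies

No pilot sample is needed here, so we take differences and averages over the pairs $\{2k-1,2k\}$. Let $\hat\Sigma$ be a point of $\{\Lambda\Lambda^\top+\Psi:(\Lambda,\Psi)\in\mathcal B\}$ nearest to $\langle\tilde W\tilde W^\top\rangle$. With $\Omega$ from Lemma 2(ii), set
$$\hat\theta=\frac{\langle\tilde A\tilde Y\rangle-\langle\tilde W\tilde A\rangle^\top\Omega(\hat\Sigma)\langle\tilde W\tilde Y\rangle}{\langle\tilde A^2\rangle-\langle\tilde W\tilde A\rangle^\top\Omega(\hat\Sigma)\langle\tilde W\tilde A\rangle}.$$

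Put $a=\langle E\tilde U\tilde A\rangle$ and $s=\langle E\tilde A^2\rangle$. The statistics $\hat\Sigma$, $\langle\tilde A^2\rangle$, $\langle\tilde A\tilde Y\rangle$, $\langle\tilde W\tilde A\rangle$ and $\langle\tilde W\tilde Y\rangle$ have mean squared error $O(1/n)$ for the bounded targets
$$\Lambda\Lambda^\top+\Psi,\qquad s,\qquad\theta s+a^\top\beta,\qquad\Lambda a,\qquad\Lambda(\theta a+\beta).$$
At these targets, the numerator is $\theta(s-|a|^2)$ and the denominator is $s-|a|^2$. By Assumption 4,
$$s-|a|^2=\langle E(\tilde A-a^\top\tilde U)^2\rangle\ge\langle E\operatorname{Var}(\tilde A\mid U_1,\dots,U_n)\rangle\ge\kappa/2.$$
The ratio is therefore uniformly Lipschitz within a fixed distance of the targets. The statistics lie within that distance with probability $1-O(1/n)$. Hence $E|\hat\theta-\theta|\le Cn^{-1/2}$, which completes Theorem 1(c). This step does not use Assumptions 3 or 5. ∎

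## 5 Discussion

In the classes studied here, root-$n$ estimation needs exactly $p^*(q)$ proxies. For $q=1,\dots,6$, these numbers are $2,4,6,8,9,10$. With three proxies, as in the redlining study, the worst-case rate is $n^{-1/2}$ for one latent factor, $n^{-1/4}$ for two or three, and logarithmic for four or more. At that study's sample size of 4,079 regions, the leading term $\pi\sigma/\sqrt{\log n}$ is about $1.09\sigma$. This figure only indicates the scale, since the theorem is asymptotic.

The results have several limitations. First, they concern the worst case over fixed surfaces. They do not describe the average error over independent random spline coefficients, and particular models can be much easier than the worst case.

Second, the upper bounds need Assumption 2, which excludes typical spline surfaces whose number of basis functions is proportional to $n$. The lower bounds do apply to such spline spaces with unrestricted fixed coefficients, because those spaces contain the surfaces that are constant in each city.

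Third, the root-$n$ result for $p<2q$ is local in the loadings. Finally, the estimators below the threshold rely on a constant effect and on a noise law that does not vary over space. The logarithmic estimator also relies on a binary treatment, and we have not determined the rates for four separate grades.

## Appendix A: Proof of Lemma 1

Let $\eta=\exp(-2\pi^2/\delta^2)$. By Poisson summation,
$$\Theta(x):=\delta\sum_{k\in\mathbb Z}\phi(x+k\delta)=1+2\sum_{k\ge1}\eta^{k^2}\cos(2\pi kx/\delta).$$
Put $y_k=(k+\frac12)\delta$ and $\Theta_*=\Theta(\delta/2)=2\delta\sum_{k\ge0}\phi(y_k)$. Define
$$r(x)=-\frac{\delta}{\Theta_*}\sum_{k\ge0}\phi'(|x|+y_k).$$
This function is positive and even, and it integrates to one.

**Approximation.** Integrating term by term gives
$$\Theta_*f(x)=\begin{cases}\phi(x),&|x|\ge\delta/2,\\ \phi(x)+\{\Theta_*-\Theta(x)\}/\delta,&|x|<\delta/2.\end{cases}$$
In the first case the sum telescopes. In the second, split the integral at zero. Since $\sup|\Theta-1|\le C\eta$, the bound on $f/\phi$ follows.

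**Shape.** For $x\ge0$, write $r(x)=\phi(x)\Xi(x)/\Theta_*$, where
$$\Xi(x)=\delta\sum_{k\ge0}(x+y_k)\exp(-xy_k-y_k^2/2).$$
We claim that, for small $\delta$,
$$|(\log\Xi)'|\le\tfrac12\quad\text{and}\quad(\log\Xi)''\le\tfrac14\qquad\text{on }[0,\infty).\tag{9}$$

The function $\Xi$ and its first two derivatives are Riemann sums for $\int_0^\infty(x+y)e^{-xy-y^2/2}dy=1$ and its derivatives in $x$. For $x\in[0,12]$, the integrands are smooth with uniformly Gaussian tails. So $\Xi\to1$ in $C^2[0,12]$ as $\delta\to0$, which gives (9) on this interval.

For $x\ge12$, let $y$ take the value $y_k$ with probability proportional to the $k$th term of $\Xi(x)$. Then
$$(\log\Xi)'=E\Big(\frac1{x+y}-y\Big),\qquad(\log\Xi)''=\operatorname{Var}\Big(\frac1{x+y}-y\Big)-E\frac1{(x+y)^2}\le Ey^2.$$
The function $(x+y)e^{-xy/2-y^2/2}$ decreases in $y\ge0$. Hence $y$ is stochastically smaller than the variable on $\{y_k\}$ with weights $e^{-xy_k/2}$. That variable is stochastically smaller than $\delta/2$ plus an exponential variable of mean $2/x$. Therefore $(Ey^2)^{1/2}\le\delta/2+3/x\le\frac12$ when $\delta\le\frac12$. This proves (9).

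By (9), $\log r$ is concave on each half-line and obeys the stated derivative bound. At the origin, for small $\delta$,
$$\Theta_*r'(0+)=-\tfrac12\Theta''(\delta/2)=-(2\pi/\delta)^2(\eta-4\eta^4+9\eta^9-\cdots)<0.$$
Since $r$ is even, its derivative jumps downward at zero. So $\log r$ is concave on $\mathbb R$. ∎

## Appendix B: Proof of Lemma 2

Let $m=p-q\ge0$. For $\Lambda$ of rank $q$, let the columns of the $p\times m$ matrix $N$ be an orthonormal basis of $\ker\Lambda^\top$. Denote its rows by $n_1^\top,\dots,n_p^\top$. On diagonal matrices, define
$$\mathcal L_\Lambda(D)=N^\top DN=\sum_iD_{ii}\,n_in_i^\top.$$
This is the map used in the local theory of factor analysis (Shapiro, 1985).

For almost every $\Lambda_0$, any $\min\{p,m(m+1)/2\}$ of the matrices $n_in_i^\top$ are linearly independent. To see this, note that rank-one matrices span the symmetric matrices. The property therefore fails only on a proper algebraic subset of all $p\times m$ matrices $N$. It also depends only on the column space of $N$, so it holds for almost every subspace.

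Fix such a $\Lambda_0$, with all $q\times q$ minors nonzero. By the definition of $p^*$, we have $p\ge p^*(q)$ exactly when $p\ge2q$ or $p\le m(m+1)/2$.

**Part (i).** Here $m(m+1)/2<p<2q$. Any $p-1$ of the matrices $n_in_i^\top$ span the symmetric matrices. So $\mathcal L_{\Lambda_0}$ is onto, and its kernel lies in no coordinate hyperplane. The kernel thus contains an invertible $D$.

Near $G_0=\Lambda_0\Lambda_0^\top$, the positive semidefinite matrices of rank $q$ form a manifold. Its tangent space at $G_0$ is $\{S=S^\top:N^\top SN=0\}$. Since $\mathcal L_{\Lambda_0}$ is onto, this manifold meets $G_0+\{\text{diagonal matrices}\}$ transversally. The intersection therefore contains a curve $G_t=G_0+tD+O(t^2)$.

For small $t\ne0$, the diagonal matrix $G_t-G_0$ is invertible. Write $G_t=\Lambda_1\Lambda_1^\top$ with $\Lambda_1$ near $\Lambda_0$, and set $\Psi_1=\Psi_0-(G_t-G_0)$. Then $(\Lambda_1,\Psi_1)\in\mathcal B$, and the two proxy covariances agree.

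Let $M=(\Lambda_1,-\Lambda_0)$ and $J=\operatorname{diag}(I_q,-I_q)$. The matrix $MJM^\top=G_t-G_0$ is invertible, so
$$\mathbb R^{2q}=\ker M\oplus\operatorname{range}(JM^\top).$$
The two summands are orthogonal for the nondegenerate form $x^\top Jx$. This form is therefore nondegenerate on $\ker M$, which has dimension $2q-p\ge1$. So some $(a_1,a_0)\in\ker M$ has $|a_1|^2-|a_0|^2\ne0$, as required.

**Part (ii).** Suppose first that $p\ge2q$. Let $\Lambda_{(1)}$ and $\Lambda_{(2)}$ be the first two blocks of $q$ rows of $\Lambda$, which are invertible on a small ball. The corresponding off-diagonal block of $\Sigma=\Lambda\Lambda^\top+\Psi$ is $\Sigma_{21}=\Lambda_{(2)}\Lambda_{(1)}^\top$. Let $\Omega(\Sigma)$ have $(1,2)$ block $\Sigma_{21}^{-1}$ and zeros elsewhere. Then $\Lambda^\top\Omega(\Sigma)\Lambda=I_q$.

Suppose instead that $p\le m(m+1)/2$. Then $\mathcal L_{\Lambda_0}$ is injective, so $\|D\|\le C\|\mathcal L_\Lambda(D)\|$ uniformly on a small ball. Take two points of the ball, with covariances $\Sigma=G+\Psi$ and $\Sigma'=G'+\Psi'$, where $G=\Lambda\Lambda^\top$ and $G'=\Lambda'\Lambda'^\top$. Write $G^+$ for the Moore–Penrose inverse. Since $GN=0$,
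$$N^\top G'N=N^\top(G'-G)G'^{+}(G'-G)N.$$
Applying $\mathcal L_\Lambda$ to $\Psi-\Psi'=(\Sigma-\Sigma')-(G-G')$ therefore gives
$$\|G-G'\|\le\|\Sigma-\Sigma'\|+\|\Psi-\Psi'\|\le C\|\Sigma-\Sigma'\|+C\|G-G'\|^2.$$
On a small ball, the last term can be absorbed into the left side. So $G$ is a Lipschitz function of $\Sigma$. The same holds for $\Omega(\Sigma)=G^+$, because $G$ has rank $q$ and its nonzero eigenvalues are bounded away from zero. Finally, $\Lambda^\top G^+\Lambda=I_q$. ∎
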